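# How Many Trails Does the Variable Order MLE Need to Learn Page Frequencies?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A first order Markov chain fitted to user trails has the observed page frequencies as its stationary distribution, whether or not the users are Markovian. Chierichetti, Kumar, Raghavan, and Sarlós proved this for every fixed order. They also proposed an estimator that divides a memory budget among the pages so as to maximize the likelihood. We determine how much data this estimator needs before its stationary distribution can be trusted.

Suppose that users follow a chain on $n$ pages with orders at most a constant $k$, that trails have at most $\ell$ pages, and that the estimator is given $k$ and the true budget. For $k\le2$, $O(n\ell)$ trails suffice. For $k\ge3$ and $\ell\ge k+24$, the worst-case number of trails is $2^{\Theta(n^k\min\{\ell,n\})}$. Even if the true order of every page is supplied, $2^{\Omega(n)}$ trails can be needed, when $\ell=n$ and unseen contexts are handled by back-off. These bounds concern unsmoothed maximum likelihood estimates.

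**Keywords.** Markov chains, Variable order, Stationary distribution, Sample complexity

## 1. INTRODUCTION

Link analysis scores a page by the fraction of time that a model of the user spends on it. The model is usually a first order Markov chain, and Chierichetti et al. [4] gave evidence that real users have longer memories. One might expect that fitting the right amount of memory would give better scores. We show that it can give far worse ones, and that the amount of data needed to prevent this is exponential.

Two results of [4] frame the question. The first is that the maximum likelihood estimate (MLE) of any fixed order reproduces the page frequencies of its input. The second is a dynamic program that gives each page its own order, maximizing the likelihood subject to a budget on the sum of the orders. How much of the first result survives for the estimator of the second?

We ask this under favorable conditions. The users really follow a variable order chain, the budget is the true one, and trails have bounded length. The estimator is then consistent, and only its sample complexity is at issue. For $n$ pages, trails of at most $\ell$ pages, a constant cap $k$ on the orders, and constant error in total variation, we prove the following.

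| Orders used in the fit | Worst-case number of trails |
|---|---|
| Any fixed order, or any orders at most 2 | $O(n\ell)$ |
| The true orders, with back-off ($k\ge3$, $100\ln n\le\ell\le n$) | between $2^{\Omega(\ell)}$ and $2^{O(\ell\log n)}$ |
| The most likely orders within the true budget ($k\ge3$, $\ell\ge k+24$) | $2^{\Theta(n^k\min\{\ell,n\})}$ |

The last line is our main result. It is shown in [4] that learning the transitions takes $\Omega(n^k)$ steps. For the page frequencies of the variable order MLE, this quantity moves into the exponent, already for trails of constant length. In our examples the fitted and true distributions are at distance $1-o(1)$, on samples from which a first order fit has error $o(1)$. The lower bounds are therefore about the estimator and not about the information in the data. We make no claim about smoothed estimates or chains with added teleportation.

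Section 3 fixes the model. Section 4 treats the orders that preserve frequencies, and shows that optimizing over them is NP-hard. Section 5 contains the lower bounds and Section 6 the upper bounds.

## 2. RELATED WORK

Variable order models go back to Rissanen [11]. Ron et al. [13] learn them with a guarantee on the Kullback–Leibler divergence. Bühlmann and Wyner [3] and Csiszár and Talata [5] prove consistency theorems for context tree estimators. Garivier and Leonardi [6] give finite sample bounds on the probability of selecting a wrong tree; their bound on underestimation depends on the transition probabilities of the source. We know of no published bounds on the worst-case sample complexity of the fitted stationary distribution.

The condition that we call closure is the finite state machine, or perfect memory, property of context trees [10, 16]. The argument for Lemma 3 below is that of [4], applied to this machine.

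Several of the mechanisms that we use are familiar. Back-off comes from language modeling [7], where it is known that the marginals of a model may have to be enforced separately [8, 12]. Small one-step errors can accumulate when a model generates its own input [2, 14]. Estimators that follow a model selection step can behave badly along sources that vary with the sample size [9]. Our contribution is to determine the size of these effects for correctly specified chains of bounded order.

## 3. PRELIMINARIES

There are $n$ pages and a reset state $R$. A *trail* is a word $Rx_1\cdots x_jR$, where the $x_i$ are pages. Its *histories* are $R,\ Rx_1,\ \ldots,\ Rx_1\cdots x_j$.

An *order vector* $\kappa$ gives each page a positive integer, and $\kappa(R)=1$. The *context* of a history ending in $v$ consists of its last $\kappa(v)$ symbols, or of the whole history if that is shorter. A chain with orders $\kappa$ assigns to each context a *row*, which is a distribution for the next symbol. The history restarts whenever $R$ is emitted.

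The stationary probability of a symbol is the expected number of histories of a trail that end in it, divided by the expected number of all histories of a trail. We write $d$ for total variation distance.

DEFINITION 1. *An $(n,k,\ell)$-source is a chain on $n$ pages, with orders at most $k$, whose trails always have at most $\ell$ pages. We write $\kappa^*$ for its smallest order vector, $K^*$ for the sum of $\kappa^*$ over the pages, and $\pi$ for its stationary distribution.*

Throughout, $k$ is fixed, hidden constants may depend on $k$, and $n$ is large enough in terms of $k$.

The sample consists of $t$ independent trails, with $L\ge t$ histories in all. Let $C(w)$ count the histories that end in the word $w$, and let $C(w,y)$ count those followed by $y$. The word $w$ is *seen* if $C(w)>0$. The empirical frequencies are $f(v)=C(v)/L$.

The *fit* with orders $\kappa$ gives a seen context $c$ the row $C(c,\cdot)/C(c)$. The likelihood does not determine the rows of unseen contexts. For these we use *back-off*: the empirical row of the longest seen suffix. We write $\hat\pi$ for the stationary distribution of the fit.

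The log-likelihood of the steps out of $v$, when $v$ has order $j$, is
$$\Lambda_j(v)=\sum_{c,y}C(c,y)\ln\frac{C(c,y)}{C(c)},$$
where $c$ ranges over the seen order $j$ contexts ending in $v$. It is at most $0$ and nondecreasing in $j$.

DEFINITION 2. *A variable order MLE with budget $K$ and cap $k$ is a fit whose orders maximize $\sum_v\Lambda_{\kappa(v)}(v)$ subject to $\sum_v\kappa(v)\le K$ and $1\le\kappa(v)\le k$, where $v$ ranges over the pages.*

This is the problem solved by Algorithm 1 of [4], restricted to positive orders and with a cap added. Only our upper bound needs the cap.

## 4. ORDERS THAT PRESERVE FREQUENCIES

Call $\kappa$ *closed* if $\kappa(y)\le\kappa(x)+1$ whenever page $y$ follows page $x$ in the sample. Constant vectors are closed, and so are vectors with entries in $\{1,2\}$.

LEMMA 3. *If $\kappa$ is closed, then $\hat\pi=f$. For every $(n,k,\ell)$-source, $\mathbb E\,d(f,\pi)\le\sqrt{n\ell/t}$.*

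PROOF. By closure, a context and its observed successor determine the next context. The sample is thus a closed walk through all the seen contexts, and it enters and leaves $c$ exactly $C(c)$ times. Hence the fit is irreducible on these contexts and $C(c)/L$ is stationary. Summing over the contexts that end in $v$ gives $f(v)$.

Let $\mu_v$ be the expected number of histories per trail that end in $v$, and let $\mu=\sum_v\mu_v\ge1$. The number of such histories has variance at most $\ell\mu_v$, and variance zero for $R$. Therefore
$$\mathbb E\,d(f,\pi)\le\frac1\mu\sum_v\mathbb E\Big|\frac{C(v)}t-\mu_v\Big|\le\frac1\mu\sum_{v\ne R}\sqrt{\frac{\ell\mu_v}t}\le\sqrt{\frac{n\ell}t}.\qquad\square$$

One could try to keep this guarantee by searching over closed vectors only. The optimization then becomes intractable.

LEMMA 4. *Given trails and a budget, finding a closed order vector of maximum likelihood is NP-hard, even with cap 3.*

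PROOF. We reduce from finding an $s$-clique. The pages are the vertices and edges of the graph, together with $\alpha_0,\alpha_1,\omega_0,\omega_1$. For each edge $e$, endpoint $i\in e$, and bit $\beta$, include the trail $R\,\alpha_\beta\,i\,e\,\omega_\beta\,R$. The budget is $n+s+2\binom s2$.

An edge page gains $4\ln2$ when its order reaches 3, and no other change of order affects the likelihood. By closure, both endpoints of such an edge have order at least 2. So a gain of $\binom s2\cdot4\ln2$ is attainable exactly when some $s$ vertices span $\binom s2$ edges. □

## 5. LOWER BOUNDS

Without closure, a page of low order can pool two kinds of traffic that the next page tells apart. One kind of traffic then sets the transition probabilities of the other. We use this to turn a trail that is short and rare in the data into a walk that the fit can hardly leave.

### 5.1 Orders chosen by likelihood

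In the following source, the estimator gains more from fitting sampling noise on some decoy pages than from giving certain other pages the memory they really have.

THEOREM 5. *For each $k\ge3$ there is $\gamma>0$ with the following property. Let $\ell\ge k+24$ and*
$$n^{6k}\le t\le2^{\gamma n^k\min\{\ell,n\}}.$$
*There is an $(n,k,\ell)$-source, depending on $t$, such that with probability at least $0.9$ every variable order MLE with budget $K^*$ satisfies $d(\hat\pi,\pi)\ge1-O(1/n)$. This holds with cap $k$ and with no cap. On the same event the fit never reaches an unseen context, so back-off plays no role.*

PROOF. Let $m=\min\{\lfloor\ell/8\rfloor,\lfloor n/20\rfloor\}$, so that $m\ge3$ and $m\ge\min\{\ell,n\}/40$. Let $b$ be the largest multiple of 4 with $kb\le n/2$, and let $H=n\,t^{2/m}$. The pages are:

- disjoint copies $Z_1,\ldots,Z_{k-1},W$ of $\{1,\ldots,b\}$;
- $2m$ *decoys*;
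- a page $v$, and pages $a_i,c_i,u_i$ for $1\le i\le m$.

Any remaining pages are unused. The source produces three kinds of trails.

- With probability $10/t$ it produces the *rare trail*
$$R\;a_1u_1\,v\,c_1a_1u_1\;\prod_{i=2}^m\big(a_iu_i\,v\,a_{i-1}u_{i-1}\,c_ia_iu_i\big)\;R,$$
where the product denotes concatenation. This trail has $8m-2$ pages.
- For each $i$, with probability $H/t$ it produces the *short trail* $R\,u_i\,v\,R$.
- Otherwise it produces a *layered trail* $R\,z_1\cdots z_{k-1}\,x\,w\,R$. The $z_j\in Z_j$ are independent and uniform. Independently, $x$ is $v$ with probability $1/n$ and is otherwise a uniform decoy. After a decoy, $w$ is uniform among the elements of $W$ with the parity of $z_2$. After $v$, it is the element of $\{1,2\}\subseteq W$ with the parity of $z_{k-2}$.

Since $mH/t\le n^2t^{-1/3}\le n^{-4}$, a trail is layered with probability $1-o(1)$.

The kind of a trail is determined by its first page. The successor of $a_i$ is always $u_i$, and that of $c_i$ is always $a_i$. The successors of $v$ and of $u_i$ are determined by the last three symbols, but not by the last two. So this is an $(n,k,\ell)$-source. Its orders are 3 at $v$ and at each $u_i$, $k-1$ at the decoys, and 1 elsewhere.

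*The sample.* We claim that the following events hold together with probability at least $0.9$.

(a) The rare trail occurs between 1 and 30 times, and each short trail occurs between $H/2$ and $2H$ times.

(b) The count of each possible layered trail is within a factor $1\pm t^{-1/3}$ of its mean.

(c) Each decoy $x$ satisfies $\Lambda_k(x)-\Lambda_{k-1}(x)\ge b^k/240$.

By Chernoff bounds, (a) fails with probability below $0.01$. Each of the $O(n^{k+1})$ layered trails has mean count $\Omega(t/n^{k+1})=\Omega(t^{7/9})$, so (b) fails with probability $o(1)$.

For (c), fix a decoy. For each value of $(z_2,\ldots,z_{k-1})$, form the $b\times(b/2)$ table of counts of $(z_1,w)$. The difference in (c) is the sum, over these tables, of the table's total times its empirical mutual information.

Pair up the rows of each table, and also its columns. This cuts the tables into $b^k/8$ blocks of size $2\times2$. The chain rule gives $I(X;Y)\ge I(X;Y\mid g(X),h(Y))$ for any functions $g,h$. Hence the difference in (c) is at least the sum of the same statistic over the blocks.

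Given their totals, the blocks are independent multinomials, each uniform on four cells. By Wilks' theorem for the $2\times2$ test of independence, twice the statistic of a block converges in law to $\chi^2_1$ as the total grows. Also $\Pr[\chi^2_1>0.2]>0.6$. With probability $1-o(1)$, all totals exceed any fixed constant. Given such totals, each block contributes at least $0.1$ with probability at least $1/2$. So a third of the blocks do, except with probability $e^{-\Omega(b^k)}$. A union bound over the decoys gives (c).

From now on assume (a)–(c), and let $\kappa$ be any optimal order vector.

*The decoys and $v$ get at least their true orders.* By (b), at a decoy or a page of some $Z_j$, every order at or above the true one gives probabilities within a factor $1\pm O(t^{-1/3})$ of the true ones. All other pages already have log-likelihood zero at their true orders. So the pages that gain relative to $\kappa^*$ gain $O(t^{2/3})$ in total.

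If a decoy or $v$ is below its true order, its context omits the relevant parity. By (b), it loses at least $\ln2-o(1)$ per step on $\Omega(t/n)$ steps. This loss exceeds the total gain, which is impossible because $\kappa^*$ is feasible.

*Each $u_i$ gets order 1.* Let $\kappa_0$ be $\kappa^*$ with every $u_i$ lowered to order 1. We have shown that $\kappa\ge\kappa_0$, and the budget exceeds the total of $\kappa_0$ by exactly $2m$.

Suppose that a page other than a decoy is above $\kappa_0$. Then one of the $2m$ decoys has order $k-1$. By (c), moving a unit of order to this decoy gains at least $b^k/240$. By optimality, the donor must lose at least as much.

The pages $v,a_i,c_i$ and those of $W$ would lose nothing. The page $u_i$ is visited at most $3H$ times, and it is followed by $v$ on all but at most 60 visits. Its loss is therefore at most
$$-\Lambda_1(u_i)\le60\,(1+\ln3H)\le60\,(1+\ln3n+80\gamma n^k).$$
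Since $b=\Theta(n)$, this is less than $b^k/240$ for small $\gamma$. Hence $\kappa=\kappa_0$ on all these pages.

*The fit.* The fit enters $u_i$ only from $R$ or $a_i$, and the contexts $Ru_iv$ and $a_iu_iv$ are both seen. By (b), all layered histories are seen. So no unseen context is reached.

The row of $u_i$ is dominated by the short trails, and it leads to $v$ with probability at least $1-120/H$. But $v$ has order 3, so in the context $a_iu_iv$ it continues as the rare trail does. Consider the successive pages of the form $a_i$ that the fit visits, and write $a_{m+1}=R$. From $a_i$ the fit moves to $a_{i+1}$ with positive probability at most $120/H$. Otherwise it moves to $a_{\max\{i-1,1\}}$.

The odds of an upward move are at most $r=240/H$. By the gambler's ruin formula, the walk from $a_1$ reaches $R$ before returning to $a_1$ with probability at most $r^m$. A fitted trail starts at $a_1$ with probability at least $1/t$. Its expected number of visits to $a_1$ is therefore at least
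$$\frac1t\Big(\frac H{240}\Big)^m=t\Big(\frac n{240}\Big)^m\ge t.$$

Let $Q$ consist of $v$ and all the $a_i,c_i,u_i$. A fitted trail has at most $k+2$ histories ending outside $Q$, so $\hat\pi(Q)=1-O(1/t)$. In the source, $\pi(Q)\le1/n+2mH/t+80m/t=O(1/n)$. □

### 5.2 Orders known in advance

Theorem 5 exploits the choice of orders. With back-off, an exponential lower bound remains when there is nothing to choose. Here the source can also satisfy the uniformity condition of [4, Section 4.1].

THEOREM 6. *Let $N=\lfloor\min\{\ell,n\}/8\rfloor$ and $n^2\le t\le(6/5)^N$. There is an $(n,3,\ell)$-source, depending on $t$, whose rows are uniform on their supports and which has the following property. With probability $1-o(1)$, the fit with the true orders and back-off satisfies $d(\hat\pi,\pi)=1-o(1)$.*

PROOF. Take a set $Y$ of 100 *coins* and a set $X$ of $\lfloor n/4\rfloor$ *labels*. The *ladder* consists of stages $1,\ldots,N$ in order, followed by $R$. Stage $i$ is
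$$a_i\;u_{i+3}\;y\;\;c_i\;x\;u_i\;y',$$
where $y,y'\in Y$ and $x\in X$ are fresh uniform choices. Coins have order 3, labels have order 2, and all other pages have order 1.

From $R$ the source enters a path of at most $N$ further pages. Each of them continues or resets with equal probability, except that the last leads to $a_1$. Let $\lambda$ be a large constant times $\ln n$. Choose the length of the path so that the expected number of trails reaching the ladder lies in $[\lambda,2\lambda)$. The source uses at most $n$ pages, and its trails have at most $8N\le\ell$ pages.

Let $J$ trails reach the ladder. With probability $1-o(1)$:

- $\lambda/2\le J\le4\lambda$;
- at each of the $2N$ coin positions, each coin occurs $(1\pm0.05)J/100$ times;
- no label occurs three times in the same stage.

The first two statements follow from Chernoff bounds. Given the first, the third fails with probability at most $NJ^3/|X|^2=o(1)$.

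Every context $a_iu_{i+3}y$ is seen, so the fit always goes from $a_i$ to $c_i$. It then draws a label $x$ seen in stage $i$, moves to $u_i$, and draws a coin $y'$. At most two coins were seen after $xu_i$. Hence the context $xu_iy'$ is seen with probability at most $0.021$, and in that case the fit moves to $a_{i+1}$, where $a_{N+1}=R$.

Otherwise the fit backs off to $u_iy'$. For $i\le3$ this word occurs only in stage $i$, and the fit advances. For $i\ge4$ it also occurs in stage $i-3$, where it is followed by $c_{i-3}$. The share of stage $i$ among its occurrences is at most $0.525$.

Thus, from a stage $i\ge4$, the stage increases by 1 with probability at most $0.6$ and otherwise decreases by 3. Since $0.6\cdot\frac43+0.4\cdot(\frac34)^3<1$, the quantity $(4/3)^i$ is a supermartingale in this range. From stage 4, the fit finishes the ladder before falling below stage 4 with probability at most $(3/4)^{N-3}$. After each fall it returns to stage 4.

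The fit enters the ladder with probability $J/t\ge(5/6)^N$. So it spends $\Omega((10/9)^N)$ expected steps per trail there, and at most $N+1$ elsewhere. The range of $t$ forces $N\to\infty$, so the ladder has fitted mass $1-o(1)$. Its true mass is $O(N\lambda/t)=o(1)$. □

## 6. UPPER BOUNDS

We now show that the exponent in Theorem 5 is optimal up to a constant factor. We assume no lower bound on the transition probabilities.

A *window* is a context for the constant order $k$. Write $M_w$, $\bar M_w$ and $\hat M_w$ for the rows at a window $w$ of the source, of the order $k$ fit, and of the fit under study, whose orders are at most $k$. The *deficit* of a seen window is
$$\Delta(w)=C(w)\,\mathrm{KL}(\bar M_w\,\|\,\hat M_w).$$
We have $\Delta(R)=0$. The deficits of the windows ending in a page $v$ add up to $\Delta_v=\Lambda_k(v)-\Lambda_{\kappa(v)}(v)$.

### 6.1 Deficits and return times

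Since trails have bounded length, the transitions of the source between its windows form an acyclic graph once resets are removed. There are $O(n^k)$ windows, so we may assume $\ell=O(n^k)$.

We can expose the sample window by window, in topological order. When $w$ is reached, $C(w)$ is already determined, and the successors of $w$ are independent draws from $M_w$. We use the following inequality of Agrawal [1].

FACT 7. *If $\bar p$ is the empirical distribution of $s$ independent draws from a distribution $p$ on $r$ outcomes, then $\mathbb E\exp(\theta s\,\mathrm{KL}(\bar p\|p))\le(1-\theta)^{-(r-1)}$ for $0\le\theta<1$.*

LEMMA 8. *For an $(n,k,\ell)$-source, with probability at least $0.99$, every page has $\Delta_v=O(n^k)$. This holds for the fit with the true orders, and for every variable order MLE with cap $k$ and budget $K\ge K^*$.*

PROOF. Let $G_v=\sum_wC(w)\,\mathrm{KL}(\bar M_w\|M_w)$, where the sum is over the $O(n^{k-1})$ windows ending in $v$. Applying Fact 7 in topological order gives $\mathbb E\,e^{G_v/2}\le2^{O(n^k)}$. So for some $G=O(n^k)$, with probability at least $0.99$, all the $G_v$ are at most $G$.

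If $\kappa(v)\ge\kappa^*(v)$, the fitted rows at $v$ have at least the likelihood of the true rows. Hence $\Delta_v\le G_v\le G$.

Now let $\kappa$ be optimal, with $\kappa(v)<\kappa^*(v)$. Since $K\ge K^*$, the unused budget and the excess of other pages over their true orders add up to at least $\kappa^*(v)-\kappa(v)$. We can therefore raise $v$ to its true order by lowering at most $k-1$ pages, none of them below its true order. Each of these pages loses at most $G$, while $v$ gains at least $\Delta_v-G$. Optimality gives $\Delta_v\le kG$. □

The next lemma is a form of the standard perturbation identity for stationary distributions [15].

LEMMA 9. *Suppose that, from every history it can reach, the fit emits $R$ within $T$ expected steps. Then $d(\hat\pi,f)\le T\sqrt{2\sum_v\Delta_v/t}$.*

PROOF. View the fit as a Markov chain $\hat M$ on its reachable windows, which include all the seen ones. Fix a set $A$ of symbols, and let $1_A$ indicate that a window ends in $A$. Let $g(w)$ be the expected sum of $1_A-\hat\pi(A)$ along the walk from $w$, up to but excluding the next reset. Then $|g|\le T$ and $g(R)=0$, so $g-\hat Mg=1_A-\hat\pi(A)$.

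Put $\bar f(w)=C(w)/L$. As in Lemma 3, $\bar f\bar M=\bar f$. Hence
$$f(A)-\hat\pi(A)=\bar f(\bar M-\hat M)g\le T\sum_w\bar f(w)\,\|\bar M_w-\hat M_w\|_1.$$
By Pinsker's and Jensen's inequalities, the last sum is at most $\sqrt{2\sum_v\Delta_v/L}$. □

### 6.2 The sample complexity

THEOREM 10. *For every $(n,k,\ell)$-source and every $t$, the following hold with probability at least $0.9$, with back-off on unseen contexts.*

*(i) Every variable order MLE with cap $k$ and budget $K\ge K^*$ satisfies $d(\hat\pi,\pi)\le2^{O(n^k\min\{\ell,n\})}/\sqrt t$.*

*(ii) The fit with the true orders satisfies $d(\hat\pi,\pi)\le n^{O(\ell)}/\sqrt t$.*

PROOF. By Lemma 3 and Markov's inequality, $d(f,\pi)=O(\sqrt{n\ell/t})$ with probability at least $0.99$. By Lemmas 8 and 9, it remains to bound $T$. We exhibit a route to $R$ from every reachable history.

For a seen window $w$, let $y_w$ be a most frequent successor, so that $\bar M_w(y_w)\ge1/(n+1)$. Call the step to $y_w$ *greedy*. Starting from a seen window, greedy steps pass through distinct seen windows and reach $R$ within $\ell+1$ steps.

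Suppose that the current window is unseen, and let $s$ be its longest seen suffix. If the current context is longer than $s$, the fit backs off to $s$. We then take a most frequent successor of $s$, which has probability at least $1/(n+1)$. Otherwise the current row equals $\hat M_w$ for a seen window $w$ ending in $s$, and we take $y_w$. In both cases we either reset or lengthen the longest seen suffix. So within $k$ *initial* steps we reach $R$ or a seen window.

If every such route has probability at least $\rho$, then $T\le(\ell+k+1)/\rho$.

(i) For a seen window $w$, put $X_y=C(w,y)$ and $\nu_y=C(w)\hat M_w(y)$. Then
$$\Delta(w)=\sum_y\Big(X_y\ln\frac{X_y}{\nu_y}-X_y+\nu_y\Big),$$
and every term is nonnegative. Keeping only the term of $y_w$, for which $X_{y_w}\ge1$, gives
$$\hat M_w(y_w)\ge\frac{e^{-1-\Delta(w)}}{n+1}.$$
By Lemma 8, the initial steps have probability $e^{-O(n^k)}$ together.

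The windows on the rest of the route are distinct, and they end in at most $\min\{\ell,n\}$ different pages. Their deficits therefore add up to $O(n^k\min\{\ell,n\})$. Since $\ell=O(n^k)$, the same bound holds for $(\ell+1)\ln(e(n+1))$. Thus $\ln(1/\rho)=O(n^k\min\{\ell,n\})$.

(ii) Given $C(w)>0$, Markov's inequality shows that $y_w=y$ with probability at most $(n+1)M_w(y)$. There are $O(n^{k+1})$ pairs $(w,y)$. So, with probability $1-O(1/n)$, every seen window has $M_w(y_w)\ge n^{-k-3}$.

By a Chernoff bound, with probability $1-o(1)$ every pair also satisfies
$$C(w)M_w(y)\le2C(w,y)+n.$$
Let $c$ be the true context of a seen window $w$. The $O(n^{k-1})$ windows with context $c$ share one true row. Summing the last inequality over them, and using $C(c,y_w)\ge1$, gives
$$C(c)M_w(y_w)\le O(n^k)\,C(c,y_w).$$
Hence $\hat M_w(y_w)\ge n^{-O(1)}$, and $\rho\ge n^{-O(\ell)}$. □

Theorems 5 and 10(i) together give our main result.

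COROLLARY 11. *Fix $k\ge3$ and $0<\varepsilon<1$, and let $\ell\ge k+24$. Consider the variable order MLE with cap $k$, budget $K^*$, and back-off. Let $t_0$ be the least integer such that, for all $t\ge t_0$ and all $(n,k,\ell)$-sources, $d(\hat\pi,\pi)\le\varepsilon$ with probability at least $0.9$. Then, as $n\to\infty$,*
$$t_0=2^{\Theta(n^k\min\{\ell,n\})}.$$

For known orders and $100\ln n\le\ell\le n$, Theorems 6 and 10(ii) leave a factor of $\log n$ in the exponent, which we have not closed.

Back-off is essential to Theorem 6. If unseen contexts are sent to $R$ instead, a fit with the true orders produces only truncations of source trails. Then $T\le\ell+1$, and Lemmas 8 and 9 give polynomial sample complexity. No rule for unseen contexts avoids Theorem 5.
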